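# Steepest Descent for Unregularized Linear Prediction: Polylogarithmic Rates in Every Strictly Convex Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Telgarsky [1] showed that, under a dual curvature condition, steepest descent with line search minimizes an unregularized empirical risk at rate $\mathcal O(1/\epsilon)$, even when there is no minimizer. This manuscript shows that the same directions, with step sizes chosen by a nested look-ahead search, give the rate $\mathcal O(\ln^{2r}(1/\epsilon))$, where $r$ is the rank of the data matrix. The curvature condition is replaced by a mild bound on the size of near-optimal predictors. The result holds in every strictly convex norm, and in fact on an open dense set of norms. It cannot hold in all norms: on a boosting instance with four examples, coordinate descent needs $\Omega(1/\sqrt\epsilon)$ iterations whatever its step sizes.

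## 1 Introduction

Let $A\in\mathbb R^{m\times n}$ be a data matrix of rank $r\ge1$, and let $f:\mathbb R^m\to\mathbb R$ be a convex penalty. The problem is to approach

$$\bar F:=\inf\{F(\lambda):\lambda\in\mathbb R^n\},\qquad F:=f\circ A,\tag{1.1}$$

by steepest descent in a given norm. The infimum need not be attained. The main theorem of [1] gives the rate $\mathcal O(1/\epsilon)$ under the weaker form of its curvature condition, which covers general boosting instances, and $\mathcal O(\ln(1/\epsilon))$ under the stronger form. The first rate is tight for line search [2, 3] (see also Example 3.1).

The purpose of this manuscript is to show that this slow rate is caused by the step sizes. For every strictly convex norm, in particular for $l^p$ with $1<p<\infty$, better step sizes reach accuracy $\epsilon$ in $\mathcal O(\ln^{2r}(1/\epsilon))$ iterations. They are found with $\mathcal O(\ln^{3r}(1/\epsilon))$ evaluations of $F$ and $\nabla F$ (cf. Theorem 2.4 and Corollary 2.5). For $l^1$, such step sizes may not exist (cf. Proposition 2.7).

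Earlier work on faster step sizes concerns mainly the Euclidean norm. On smooth convex functions with minimizers, the silver schedule has rate $\mathcal O(\epsilon^{-0.787})$ [4]. Its exponent is optimal among predetermined schedules [5], and adaptive rules improve on it [6], but dimension-free rates are necessarily polynomial [7]. Much faster rates are known under special structure: separable data [8], sums of non-interacting strongly convex functions [9], and fourth-order growth. The last of these is closest to the present work: Davis, Drusvyatskiy, and Jiang [10] obtain $\mathcal O(\ln^2(1/\epsilon))$ for gradient descent started near a minimizer. In general norms the standard bound is $\mathcal O(1/\epsilon)$, with a constant involving the radius of a level set (e.g., [11]). The result here is global, and needs no minimizer, growth condition, second derivative, or inner product.

Several ingredients are borrowed. Following a long step by many short ones is the mechanism of [10], and recursive versions appear in [9, 12]. Judging a step only after several further steps is the watchdog technique [13]. Lemma 4.1 is in the line of length bounds for self-contracted curves [14, 15]. The count of exceptional balls in Lemma 4.5 is modeled on quantitative stratification [16].

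**Remark 1.2.** Cutting-plane methods converge linearly in fixed dimension [7], but they may move in any direction; the question here is what steepest descent directions alone can achieve. The search below is more than a line search, since it tries continuations of a step before accepting it, and individual steps may increase $F$. Its constants grow extremely quickly with the dimension, so it is not proposed as a practical method. The $\mathcal O(\ln(1/\epsilon))$ case of [1] is not improved. ◊

## 2 Convergence Analysis

### 2.1 Background

Fix a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$ and closed balls $B(x,\rho)$. It is *strictly convex* if its unit sphere contains no segment. Write $g:=\nabla F$. For a tolerance $\kappa\ge0$, steepest descent repeats the following.

1. Receive any direction $v_t$ with $\|v_t\|\le1$ and $\langle g(\lambda_{t-1}),v_t\rangle\le-(1-\kappa)\|g(\lambda_{t-1})\|_*$.
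2. Choose a step size $\alpha_t>0$.
3. Set $\lambda_t:=\lambda_{t-1}+\alpha_tv_t$.

The exact directions of [1] qualify for every $\kappa$. Step sizes will be selected by testing sufficient decrease across a whole group of steps.

**Definition 2.1.** A pair $(y,y')$ is a *$\theta$-move* if
$$F(y')\le F(y)-(1-\theta)\|g(y)\|_*\|y'-y\|.$$
A *chain* is a finite sequence of points, and its *length* is the sum of the distances between consecutive points. ◊

**Definition 2.2** (Nested search). Fix integers $b,N\ge1$ and tolerances $0<\theta_0\le\dots\le\theta_r=1/4$. The routine $\mathrm{Search}_0(x)$ queries $F$ and $g$ at $x$ and returns the chain $(x)$. For $j\ge1$, the routine $\mathrm{Search}_j(x)$ performs $N$ *rounds*, the first starting at $x$ and each later one starting where its predecessor ended, and returns their concatenation. A round starting at $x$ is as follows.

1. Let $P:=\mathrm{Search}_{j-1}(x)$. Let $y$ be a point of $P$ with least $\|g(y)\|_*$, and let $v$ be the direction received at $y$.
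2. For each power of two $\alpha\in[2^{-3b},2^b]$, call $\mathrm{Search}_{j-1}(y+\alpha v)$. Every point $y'$ of a returned chain for which $(y,y')$ is a $\theta_j$-move gives a candidate chain: $P$ up to $y$, followed by $y'$. The chain $P$ is also a candidate.
3. The result of the round is a longest candidate.

The nested search runs $\mathrm{Search}_r(\lambda_0)$ and outputs the best point queried. It stops early if a gradient vanishes. ◊

Thus $\mathrm{Search}_1$ is steepest descent with an Armijo line search, and $\mathrm{Search}_j$ returns a chain of $\theta_j$-moves. Every queried point is reached from the starting point by a genuine run of steepest descent. If $S_j$ bounds the number of steps in such a run at depth $j$, then $S_0=0$ and $S_j\le N(2S_{j-1}+1)$. Each round makes $4b+2$ recursive calls. Hence

$$\text{steps leading to the output}\le(3N)^r,\qquad\text{total queries}\le(6bN)^r.\tag{2.3}$$

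### 2.2 Main Result

The analysis of [1] rests on three properties, of which only the following consequences are needed. Write $\Delta_t:=F(\lambda_t)-\bar F$.

**(A)** $f$ is convex, continuously differentiable, and bounded below.

**(B)** $g$ is $L_t$-Lipschitz on the level set $\{F\le F(\lambda_t)\}$.

**(C)** For some $c>0$ and $k\in\{1,2\}$, the iterates of exact steepest descent with a Wolfe search (sufficient decrease constant $1/3$) satisfy $\|g(\lambda_t)\|_*^2\ge cL_t\Delta_t^k$.

In [1], property (C) is a Bregman inequality in the dual; it implies the form above by [1, Definition 2.2 and (4.3)]. The rate $\mathcal O(1/\epsilon)$ corresponds to $k=2$.

The theorem does not use (C). Its smoothness hypothesis follows from (B) after one ordinary step, as the proof of Corollary 2.5 shows.

**Theorem 2.4.** *For every strictly convex norm on $\mathbb R^n$ and every $r\le n$, there are $\kappa>0$, tolerances $\theta_j$, and integers $C_0,C$ with the following property. Suppose (A) holds and $g$ is $L$-Lipschitz on the set of points within distance $s\in(0,\infty]$ of $\{F\le F(\lambda_0)\}$. Let $u\in\mathbb R^n$ and $\epsilon>0$ be arbitrary, and set $R:=1+\|u-\lambda_0\|$. If*
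$$b\ \ge\ C\Big(\ln\big(2+L+R+\|g(\lambda_0)\|_*+1/\epsilon\big)+\sqrt{R/s}\Big)$$
*and $N=C_0b^2$, then the nested search produces a run of steepest descent with*
$$F(\lambda_T)\le F(u)+\epsilon,\qquad T\le Cb^{2r},$$
*using at most $Cb^{3r}$ queries.*

Trying $b=1,2,4,\ldots$ costs only a constant factor, so none of $L,s,R,\epsilon$ needs to be known. Let $R(\epsilon)$ denote the distance from $\lambda_0$ to $\{F\le\bar F+\epsilon\}$.

**Corollary 2.5.** *Let the norm be strictly convex, and suppose (A) and (B) hold. Accuracy $\epsilon$ is attained in $\mathcal O(\ln^{2r}(1/\epsilon))$ iterations, with $\mathcal O(\ln^{3r}(1/\epsilon))$ queries, in each of the following cases.*

- *(C) holds with $k=2$ and $\inf_tL_t>0$.*
- *More generally, $R(\epsilon)=\mathcal O(\ln^2(1/\epsilon))$. This includes every $F$ with a minimizer.*
- *$g$ is globally Lipschitz and $R(\epsilon)$ is bounded by a polynomial in $1/\epsilon$.*

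The proviso in the first case holds whenever one Lipschitz constant is used for all $t$. When $L_t\to0$, property (C) alone is not claimed to suffice.

**Corollary 2.6.** *The conclusion of Corollary 2.5 holds for exact steepest descent, with arbitrary tie-breaking, on an open dense set of norms on $\mathbb R^n$.*

Some restriction on the norm is necessary. Below, coordinate descent changes a single coordinate whose partial derivative has the largest magnitude.

**Proposition 2.7.** *Let $f(z)=\sum_{i=1}^4e^{z_i}$, $\lambda_0=0$, and*
$$A=\frac13\begin{pmatrix}2&-1&-1\\-1&2&-1\\-1&-1&2\\-1&-1&-1\end{pmatrix}.$$
*Then (A) and (B) hold and $R(\epsilon)=\mathcal O(\ln(1/\epsilon))$. Nevertheless, for all real step sizes and all tie-breaking rules, coordinate descent satisfies*
$$\Delta_t\ge\frac{3}{4(t^2+t+1)}\qquad\text{for all }t.$$

## 3 Examples

**Example 3.1** (Line search is slow). Take $A=I$ and $F(x,y)=x^2/2+h(y)$, with any $l^p$ norm, $1<p<\infty$. Consider $h(y)=e^y$ started at $(1,0)$, and $h(y)=y^4/4$ started at $(1/8,1/2)$.

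When $|x|=h'(y)$, the steepest direction is parallel to $-g$. Exact line search moves to $(x',y')=(x,y)-\eta g$, where $(\eta-1)h'(y)=h'(y')$. In both cases the root has $\eta\in(1,2)$, and $|x'|=h'(y')$, so the pattern repeats.

In the first case $e^{-y'}\le e^{-y}+7$, whence $\Delta_t\ge1/(1+7t)$, although (C) holds with $k=2$ and constant $L_t$. In the second case $(y')^{-2}\le y^{-2}+12$, whence $\Delta_t=\Omega(t^{-2})$. Corollary 2.5 gives $\mathcal O(\ln^4(1/\epsilon))$ iterations in both cases.

The second case also shows that the linear rate stated in [1, Corollary 2.5] for attained infima needs a further hypothesis: strict convexity on a compact set does not imply strong convexity there. ◊

**Example 3.2** (Classification losses). Let $F(\lambda)=\sum_i\phi(\langle a_i,\lambda\rangle)$, where $a_i$ are the rows of $A$, $\phi''>0$, and $\phi(-\infty)=0$. The rows split into two sets [2, 3]. The total loss on the first set has a minimizer $\hat\lambda$, and some direction $e$ has $\langle a_i,e\rangle=0$ on the first set and $\langle a_i,e\rangle<0$ on the second.

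For the exponential and logistic losses, the points $\hat\lambda+te$ show that $R(\epsilon)=\mathcal O(\ln(1/\epsilon))$. The polylogarithmic rate therefore holds for every data matrix. If instead $\phi'$ is Lipschitz and $\phi(-x)=\mathcal O(x^{-\beta})$ with $\beta>0$, then $R(\epsilon)=\mathcal O(\epsilon^{-1/\beta})$, and the last case of Corollary 2.5 gives the same rate. ◊

**Example 3.3** (Boosting). Coordinate descent on $f\circ A$ is steepest descent for $f$ on $\mathrm{im}(A)$, in the norm whose unit ball is the convex hull of the columns of $A$ and their negations. The set of norms in Corollary 2.6 contains every sufficiently fine polyhedral approximation of a strictly convex norm. Boosting with a weak learning class that is rich in this sense thus admits polylogarithmic rates, whereas boosting with the class of Proposition 2.7 does not. ◊

## 4 Proofs

In a non-Euclidean norm, even short descent steps can move away from a better point. The first lemma limits this drift.

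**Lemma 4.1.** *For each $a\in(0,1]$ there is $K(a)\ge1$, depending only on $a$ and the norm, with the following property. Let $H$ be convex and continuously differentiable, and suppose that for all $t<T$,*
$$\nabla H(y_t)\ne0,\qquad H(y_{t+1})\le H(y_t)-a\|\nabla H(y_t)\|_*\|y_{t+1}-y_t\|.$$
*Then the chain $y_0,\dots,y_T$ has length at most $K(a)\|y_0-z\|$ whenever $H(z)\le H(y_T)$.*

*Proof.* After changing $a$, the norm may be taken to be the Euclidean norm $|\cdot|$. Put $p_t:=\nabla H(y_t)/|\nabla H(y_t)|$ and $Z_t:=\{H\le H(y_t)\}$. Convexity gives
$$\langle p_t,y_t-y\rangle\ge a|y_{t+1}-y_t|\qquad\text{for all }y\in Z_{t+1}.\tag{4.2}$$
A *window* is a nonempty interval $I\subseteq\{0,\dots,T-1\}$. Set
$$\ell(I):=\sum_{t\in I}|y_{t+1}-y_t|,\qquad Q(I):=\mathrm{conv}(\{0\}\cup\{p_t:t\in I\}).$$
Say that $(q,x)$ *certifies* $\mu$ for $I$ if $q\in Q(I)$, $x\in\{y_t:t\in I\}$, and $\langle q,x-y\rangle\ge\mu$ for all $y\in Z_{1+\max I}$.

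*Claim.* For $0\le j\le n$ there are $c_j,\eta_j\in(0,1]$, depending only on $a$ and $j$, as follows. If all $p_t$, $t\in I$, lie within $\eta_j$ of a $j$-dimensional subspace $U$, then some pair certifies $c_j\ell(I)$ for $I$.

For $j=0$ this is vacuous with $\eta_0=1/2$ and $c_0=1$. Let $j\ge1$, put $c:=\min(c_{j-1},a)/2$, and require $\eta_j\le\eta_{j-1}/2$. Cut $I$ from the left into *blocks*, each a shortest window violating the hypothesis for $j-1$, and possibly a remainder satisfying it. If the remainder has at least half the length, it supplies a pair certifying $c\ell(I)$. Assume therefore that the blocks have total length at least $\ell(I)/2$.

Let $J$ be a block. Either its last step or the rest of it carries half its length. By (4.2) or the induction hypothesis, some $(q,x)$ certifies $c\ell(J)$ for $J$. Also by (4.2), $(q',x)$ certifies $-\ell(J)$ for every $q'\in Q(J)$. So every vector in
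$$Q':=(1-c/4)\,q+(c/4)\,Q(J),$$
paired with $x$, certifies $c\ell(J)/2$.

The projection of $Q(J)$ onto $U$ has width at least $\eta_{j-1}/2$ in every unit direction $e\in U$. Otherwise all $p_t$, $t\in J$, would lie within $\eta_{j-1}$ of $U\cap e^\perp$. By John's ellipsoid theorem, a convex body in $\mathbb R^j$ of least width $w$ contains a ball of radius $w/(2j)$. The projection of $Q'$ thus contains a ball of radius $c\eta_{j-1}/(16j)$. Fix a net of that mesh in the unit ball of $U$, with size $M$ independent of $U$. Every block then has a pair certifying $c\ell(J)/2$ whose vector projects onto a net point.

Some net point serves blocks $J_1<\dots<J_h$ of total length at least $\ell(I)/(2M)$. Let $(q_i,x_i)$ be their pairs. The $q_i$ share a projection and lie within $\eta_j$ of $U$, so $|q_i-q_h|\le2\eta_j$. For $y\in Z_{1+\max I}$,
$$\langle q_h,x_1-y\rangle\ge\sum_{i<h}\langle q_i,x_i-x_{i+1}\rangle+\langle q_h,x_h-y\rangle-2\eta_j\ell(I)\ge\Big(\frac c{4M}-2\eta_j\Big)\ell(I).$$
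The claim follows with $\eta_j:=\min(\eta_{j-1}/2,\,c/(16M))$ and $c_j:=c/(8M)$.

For $j=n$ the claim applies to every window. Write $c:=c_n$ and
$$D_t:=|y_0-z|+\sum_{i<t}|y_{i+1}-y_i|\ \ge\ |y_t-z|.$$
Taking $y=z$ in (4.2) gives $D_{t+1}\le(1+1/a)D_t$, so it may be assumed that $D_0>0$. Set $t_0:=0$, and let $t_{i+1}$ be the first time, if any, at which $D_t\ge(4/c)D_{t_i}$.

For $i\ge1$, the window $[0,t_i)$ has length at least $D_{t_i}/2$. It therefore contains a point $x_i$ at distance at least $cD_{t_i}/2$ from $Z_{t_i}$. In particular $cD_{t_i}/2\le|x_i-z|\le D_{t_i}$.

If $i'>i$, then $|x_{i'}-z|\ge2D_{t_i}$, so $x_{i'}$ occurs after time $t_i$. The segment $[z,x_{i'}]$ thus lies in $Z_{t_i}$, and it contains a point at distance $|x_i-z|$ from $z$. It follows that the unit vectors $(x_i-z)/|x_i-z|$ are $c/2$-separated. Their number $h$ is at most $(1+4/c)^n$, and $D_T\le\big((1+1/a)4/c\big)^{h+1}D_0$. □

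**Lemma 4.3.** *If $H$ is convex and differentiable and $z$ minimizes $H$ over $B(x+d,t)$, then*
$$H(z)\le H(x)+\langle\nabla H(z),d\rangle-t\|\nabla H(z)\|_*.$$

*Proof.* Optimality gives $\langle\nabla H(z),z-x-d\rangle=-t\|\nabla H(z)\|_*$, and convexity gives $H(z)-H(x)\le\langle\nabla H(z),z-x\rangle$. □

**Constants.** Let $K:=K(1/2)$ and $\theta_r:=1/4$. For $j=r,\dots,1$, put $\zeta_j:=\theta_j/(8K+8)$ and choose $\theta_{j-1}\in(0,\zeta_j]$ so that, for all $p\ne0$ and $e,e'\in B(0,1)$,
$$\max\{\langle p,e\rangle,\langle p,e'\rangle\}\le-(1-4\theta_{j-1})\|p\|_*\quad\Longrightarrow\quad\|e-e'\|\le\zeta_j.\tag{4.4}$$
Such a choice exists by compactness and strict convexity of the norm, which is used nowhere else. Finally set
$$\kappa:=\theta_0,\qquad K_j:=K(\theta_j/4),\qquad\tau_0:=\theta_0,\qquad\tau_j:=\tau_{j-1}/(13K_j).$$

**Flat sets.** Write $\delta:=2^{-b}$ and $\nu(y):=\|g(y)\|_*+\delta$. Let $W$ be a $j$-dimensional affine subspace of the dual space, and let $\sigma(W)$ be the least dual norm of its elements. A set is *flat along $W$* if at each of its points $y$, the gradient $g(y)$ is within dual distance $\tau_j\nu(y)$ of $W$.

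The next lemma is the core of the argument. Where the gradients nearly lie in $W$, the search finds one of nearly least norm. The direction there permits a long step at the next depth, and the rounds where no such step is available can be counted.

**Lemma 4.5.** *There is an integer $C_0$, depending only on the norm and $r$, for which the following holds with $N=C_0b^2$. Suppose $8^r\delta\le\tau_r$. Let $\Omega$ be a set of diameter at most $1/\delta$ on which $g$ is $(1/\delta)$-Lipschitz and $\|g\|_*\le1/\delta$. Suppose that $\|g\|_*\ge\delta$ at all queried points of $\Omega$. Then every call of depth $j\le r$ and every $\rho\ge8^j\delta^3$ satisfy the following.*

- **(P$_j$)** *Suppose the call starts at $x$ and returns a chain $\Gamma$ of length $\ell\le b^2\rho$, that $B(y,\rho)\subseteq\Omega$ for all $y\in\Gamma$, and that $B(x,3\ell+\rho)$ is flat along a $j$-dimensional $W$. Then some $y\in\Gamma$ has $(1-2\theta_j)\|g(y)\|_*\le\sigma(W)$.*
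- **(Q$_j$)** *Suppose $j\ge1$, a round of the call starts at $x$, and $B(x,\rho)\subseteq\Omega$ is flat along a $(j-1)$-dimensional $W$. Then the round has length at least $\rho/32$.*

*Proof.* For (P$_0$), the set $W$ is a single point within $\tau_0\nu(x)\le2\theta_0\|g(x)\|_*$ of $g(x)$, so $y=x$ works. It remains to prove two implications.

**(P$_{j-1}$) implies (Q$_j$).** Write $\theta:=\theta_{j-1}$ and $\xi:=\theta_j/4=2(K+1)\zeta_j$. Let $P,y,v$ be as in Definition 2.2, and put $G:=\|g(y)\|_*$. If $P$ has length at least $\rho/8$, there is nothing to prove. Otherwise $G\ge\delta$, and
$$(1-2\theta)G\le\sigma(W)\le(1+2\theta)G.$$
The left inequality is (P$_{j-1}$) with radius $\rho/8$, and the right one is flatness at $y$.

By duality there is a unit vector $e$ with $\langle w,e\rangle=-\sigma(W)$ for all $w\in W$. Flatness gives
$$\langle g(z),e\rangle\le-(1-3\theta)G+\theta\|g(z)\|_*\qquad\text{for all }z\in B(x,\rho).$$
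Taking $z=y$ and applying (4.4) shows $\|v-e\|\le\zeta_j$.

Let $\alpha$ be the power of two in $(\rho/16,\rho/8]$; it is one of the values tried. By Lemma 4.3, some $z\in B(y+\alpha e,\theta\alpha)$ has
$$F(z)\le F(y)-(1-3\theta)G\alpha.\tag{4.6}$$
The trial point $y_0:=y+\alpha v$ is within $2\zeta_j\alpha$ of $z$. Let $P':=\mathrm{Search}_{j-1}(y_0)$. By Lemma 4.1, any initial part of $P'$ on which $F>F(z)$ has length at most $2K\zeta_j\alpha\le\rho/8$, and so lies in $B(z,\xi\alpha)$.

Let $y'$ be the first point of $P'$ with $F(y')\le F(z)$ or $\|g(y')\|_*\le2G$. Such a point exists: if $F>F(z)$ on all of $P'$, then (P$_{j-1}$) applies to $P'$ with radius $\rho/8$, and gives a gradient of norm at most $\sigma(W)/(1-2\theta)\le2G$. This point satisfies
$$F(y')\le F(z)+G\big(3\xi\alpha-\|y'-z\|\big).\tag{4.7}$$
To see this, suppose first that $y'=y_0$ or $F(y')>F(z)$. Then $\|y'-z\|\le\xi\alpha$ and $F(y')\le F(z)+2G\xi\alpha$, which gives (4.7). Otherwise $F(y')\le F(z)$, and the predecessor $q$ of $y'$ has $\|q-z\|\le\xi\alpha$ and $\|g(q)\|_*>2G$. Convexity and the move from $q$ to $y'$ give
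$$F(y')-F(z)\le\|g(q)\|_*\big(\|q-z\|-\tfrac12\|y'-q\|\big).$$
The left side is nonpositive, so $\|g(q)\|_*$ may be replaced by $2G$ whatever the sign of the bracket. The triangle inequality then gives (4.7).

Now combine (4.6) and (4.7). Since $4\theta+3\xi\le\theta_j$ and $\|y'-y\|\le(1+\theta)\alpha+\|y'-z\|$,
$$F(y)-F(y')\ge G\big((1-3\theta-3\xi)\alpha+\|y'-z\|\big)\ge(1-\theta_j)G\|y'-y\|.$$
Thus $(y,y')$ is a $\theta_j$-move and yields a candidate. By convexity, $\|y'-y\|\ge(F(y)-F(y'))/G\ge\alpha/2\ge\rho/32$.

**(Q$_j$) implies (P$_j$).** Write $\tau:=\tau_j$, and let $G\ge\delta$ be the least gradient norm on $\Gamma$. Suppose, for a contradiction, that $\sigma(W)<(1-2\theta_j)G$. It will follow that $\Gamma$ has only $\mathcal O(b^2)$ rounds, with a constant independent of $N$.

*Step 1: the chain is transversal to the annihilator of $W-W$.* Let $U:=W-W$, let $V$ be its annihilator, and put
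$$[d]:=\mathrm{dist}(d,V)=\max\{\langle q,d\rangle:q\in U,\ \|q\|_*\le1\}.$$
If $x_1$ precedes $x_2$ in $\Gamma$ and $l$ is the length of $\Gamma$ between them, then
$$l\le2K_j[x_2-x_1].\tag{4.8}$$
To prove this, take $d\in V$ nearest to $x_1-x_2$, so that $\|d\|\le2l$. Take $p$ with $\|p\|_*=1$ and $\langle p,d\rangle=\|d\|$, and let $w_0\in W$ have least norm. Define
$$w:=w_0+(\theta_jG/2)\,p,\qquad H:=F-\langle w,\cdot\rangle.$$
Then $\|w\|_*\le(1-3\theta_j/2)G$. Each move $(y,y')$ of $\Gamma$ therefore decreases $H$ by at least $(\theta_j/2)\|g(y)\|_*\|y'-y\|$, while $0<\|\nabla H(y)\|_*\le2\|g(y)\|_*$. So Lemma 4.1 applies to $H$ with constant $K_j$.

At any $z\in B(x,3\ell)$, flatness gives
$$\langle\nabla H(z),d\rangle\le\big(\tau\nu(z)-\theta_jG/2\big)\|d\|\le\tau\|\nabla H(z)\|_*\|d\|,$$
because $\nu(z)\le\|\nabla H(z)\|_*+2G$ and $\tau\le\theta_j/4$. The ball $B(x_2+d,\tau\|d\|)$ lies in $B(x,3\ell)$, so by Lemma 4.3 it contains a point $z$ with $H(z)\le H(x_2)$. Hence
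$$l\le K_j\|x_1-z\|\le K_j\big([x_2-x_1]+2\tau l\big),$$
and (4.8) follows from $\tau\le1/(13K_j)$.

*Step 2: sorting the rounds by length.* On a ball of radius $8^j\delta^3$ in $\Omega$, the gradient differs from its value at the center by at most $8^j\delta^2\le\tau_{j-1}\delta$. Such a ball is flat along some $(j-1)$-dimensional affine subspace. By (Q$_j$), every round has length at least $8^j\delta^3/32$.

At most $64b^2$ rounds are longer than $\rho/64$. Each remaining round has length in $[h,2h)$ for one of at most $4b$ powers of two $h$. Fix one such $h$. If a round of this class starts at $x_1$, then by (Q$_j$),
$$B(x_1,64h)\text{ is not flat along any }(j-1)\text{-dimensional affine subspace}.\tag{4.9}$$
Retain every $M$-th round of the class, beginning with the first, where $M:=\lceil256K_j/\tau\rceil$. By (4.8), the starting points of any two retained rounds satisfy $128h\le\tau\|x_2-x_1\|$.

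*Step 3: counting the retained rounds.* For a retained starting point $x_i$, let $B_i:=B(x_i,64h)$, let $p_i$ be a gradient of least norm on $B_i$, and put
$$D_i:=\{(g(y)-p_i)/\nu(y):y\in B_i\}.$$
This is a subset of the dual ball of radius $2$. Partition that ball into a bounded number of cells of diameter at most $\tau$. Using dyadic shells, also partition the dual ball of radius $1/\delta$ into $\mathcal O(b)$ cells, such that $\|p-p'\|_*\le\tau(\|p\|_*+\delta)$ whenever $p,p'$ share a cell. The *type* of $x_i$ records the cell containing $p_i$ and the cells that $D_i$ meets. There are $\mathcal O(b)$ types.

Suppose $x_1$ and $x_2$ have the same type, and let $e:=(x_2-x_1)/\|x_2-x_1\|$. For $y\in B_1$ and $y'\in B_2$, monotonicity of $g$ and Step 2 give
$$\langle g(y)-g(y'),e\rangle\le\tau\|g(y)-g(y')\|_*.$$
Choose $y'$ with $g(y')=p_2$. Since $\|p_1-p_2\|_*\le\tau\nu(y)$ and $\|g(y)-p_2\|_*\le3\nu(y)$, it follows that $\langle\cdot,e\rangle\le4\tau$ on $D_1$. Symmetrically, $\langle\cdot,e\rangle\ge-4\tau$ on $D_2$. The two sets meet the same cells, so
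$$|\langle g(y)-p_1,e\rangle|\le5\tau\nu(y)\qquad\text{for all }y\in B_1.$$

By (4.8), $[e]\ge1/(2K_j)$, so some $q\in U$ has $\langle q,e\rangle=1$ and $\|q\|_*\le2K_j$. Therefore
$$W':=\{w\in W:\langle w-p_1,e\rangle=0\}$$
has dimension $j-1$. Given $y\in B_1$, choose $w\in W$ within $\tau\nu(y)$ of $g(y)$. The point $w-\langle w-p_1,e\rangle q$ lies in $W'$, and its distance from $g(y)$ is at most
$$(1+12K_j)\tau\nu(y)\le\tau_{j-1}\nu(y).$$
So $B_1$ is flat along $W'$, contradicting (4.9).

Retained rounds thus have distinct types, and each class contains $\mathcal O(b)$ rounds. Altogether $N\le64b^2+4b\cdot\mathcal O(b)$, with a constant depending only on the norm and $r$. This is false once $C_0$ is large enough. □

*Proof of Theorem 2.4.* Suppose every queried point has $F>F(u)+\epsilon$. By Lemma 4.1, the chain $\Gamma:=\mathrm{Search}_r(\lambda_0)$ has length at most $KR$. Let $\Omega$ consist of the points of $B(\lambda_0,(K+1)R)$ within distance $s$ of the initial level set. On $\Omega$,
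$$\|g\|_*\le\|g(\lambda_0)\|_*+L(K+1)R,$$
and at its queried points convexity gives $\|g\|_*\ge\epsilon/((K+2)R)$.

Put $\rho:=KR/b^2$. For $C$ large enough, the lower bound on $b$ gives all the standing hypotheses of Lemma 4.5, as well as $8^r\delta^3\le\rho\le\min(s,R)$. Since $\Gamma$ stays in the initial level set, the $\rho$-balls around its points lie in $\Omega$.

Every gradient belongs to $W:=\mathrm{im}(A^\top)$, which has dimension $r$ and $\sigma(W)=0$. By (P$_r$), the gradient vanishes at some point of $\Gamma$, a contradiction. The bounds on steps and queries are (2.3). □

*Proof of Corollary 2.5.* In the last case, apply Theorem 2.4 with $s=\infty$, accuracy $\epsilon/2$, and a nearest $(\epsilon/2)$-optimal point $u$.

For the second case, assume $\lambda_0$ is not optimal, and take one line search step, so that $\Delta_1<\Delta_0$. From any point of $\{F\le F(\lambda_0)\}$, an exact steepest step of length $\|g\|_*/L_0$ stays in that set and decreases $F$ by at least $\|g\|_*^2/(2L_0)$. Hence $\|g\|_*^2\le2L_0(F-\bar F)$ there, and $\sqrt{F-\bar F}$ is $\sqrt{L_0/2}$-Lipschitz on that set. It therefore contains every point within
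$$s:=\sqrt{2/L_0}\,\big(\sqrt{\Delta_0}-\sqrt{\Delta_1}\big)>0$$
of $\{F\le F(\lambda_1)\}$. Theorem 2.4 applies from $\lambda_1$ with $b=\mathcal O(\ln(1/\epsilon))$.

In the first case, the Wolfe iterates satisfy $\|g(\lambda_t)\|_*\ge c'\Delta_t$ for some $c'>0$. Sufficient decrease then gives
$$\alpha_{t+1}\le\frac3{c'}\cdot\frac{\Delta_t-\Delta_{t+1}}{\Delta_t}\le\frac3{c'}\min\Big\{1,\ \ln\frac{\Delta_t}{\Delta_{t+1}}\Big\}.$$
Summing up to the first $\epsilon$-optimal iterate shows $R(\epsilon)\le(3/c')(1+\ln(\Delta_0/\epsilon))$ for $\epsilon<\Delta_0$. The second case now applies. □

*Proof of Corollary 2.6.* Let $\|\cdot\|$ be strictly convex, with $\kappa$ small enough for all $r\le n$. Suppose another norm satisfies, after rescaling,
$$\|\cdot\|\le\|\cdot\|'\le\|\cdot\|/(1-\kappa).$$
Every exact steepest direction for $\|\cdot\|'$ is then admissible in Section 2.1, and the hypotheses transfer by equivalence of norms. So the conclusion holds on a neighborhood of each strictly convex norm, in the topology of uniform convergence on bounded sets. Strictly convex norms are dense, since adding any positive multiple of $\|\cdot\|_2$ to a norm makes it strictly convex. □

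*Proof of Proposition 2.7.* Let $z_i$ be the exponential of the $i$-th coordinate of $\lambda$, and put $\mu:=(z_1+z_2+z_3+1)/3$. Then
$$F=\frac{z_1+z_2+z_3+1}{(z_1z_2z_3)^{1/3}},\qquad\partial_iF=\frac{z_i-\mu}{(z_1z_2z_3)^{1/3}}.$$
Sort the $z_i$ as $x\le y\le z$. The arithmetic-geometric mean inequality for $x,\ y+1,\ z$ gives
$$F\ge3(1+1/y)^{1/3}.\tag{4.10}$$
Since $F(t,t,t)=3+e^{-t}$, it follows that $\bar F=3$ and $R(\epsilon)=\mathcal O(\ln(1/\epsilon))$. Property (A) is clear, and (B) holds because the Hessian is bounded by a multiple of $F$.

Let $w:=\min(y-x,\,z-y)$. Coordinate descent changes a value farthest from $\mu$. Either it changes $z$, and $z-y\ge y-x+2$; or it changes $x$, and $z-y\le y-x+2$. In both cases the two unchanged values include $y$ and differ by at most $w+2$. The new median lies between them, whatever the step size. Hence
$$w_{t+1}\le w_t+2,\qquad y_{t+1}\le y_t+w_t+2.$$
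From $w_0=0$ and $y_0=1$ it follows that $w_t\le2t$ and $y_t\le t^2+t+1$. Insert this in (4.10), and use $(1+a)^{1/3}\ge1+a/4$ for $a\in[0,1]$. □
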